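\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\shp}{sh}
\DeclareMathOperator{\Par}{Par}
\newcommand{\one}{\hat{\mathbf{1}}_{n}}
\newcommand{\zero}{\hat{\mathbf{0}}_{n}}
\newcommand{\XX}{\mathbb{X}_{n}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On parity measures and symmetric partition lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each lower set of the lattice of partitions of $n$ variables defines an interaction of probability measures. Guella described the permutation invariant lower sets by integer partitions. He also proved that they are exactly those with a permutation invariant interaction, when every coordinate space has at least $n$ points. We give a shorter proof, which needs only two points in every coordinate space. It rests on one identity: a single moment of the interaction of a parity measure equals $0$ or $1$, and tells whether a given partition belongs to the lower set. For $n\geq4$, the assumption of two points cannot be dropped.
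\end{abstract}

\keywords{Partition lattices; Probability interactions; M\"obius function; Parity measures}
\subjclass[2020]{62H20; 06A07; 05A18}
\maketitle

\tableofcontents

\section{Introduction}

The dependence between two variables is recorded by the signed measure $P-P_{1}\times P_{2}$. For more variables, the interactions of Lancaster \cite{Lancaster} and Streitberg \cite{Streitberg} play this role. Both are linear combinations of products of marginals, with coefficients given by a M\"obius function, as in the lattice description of cumulants \cite{Speed}. They underlie kernel tests for higher-order dependence \cite{Sejdinovic,Liu}.

Guella \cite{Guella} attached an interaction $T[P]$ to every lower set $T$ of the partition lattice, and determined when it is unaffected by relabeling the variables. If every coordinate space has at least $n$ points, this happens exactly when $T$ is invariant under permutations \cite[Theorem 3.12]{Guella}. The invariant lower sets, called symmetric partition lattices, correspond to lower sets of integer partitions, and their M\"obius coefficients obey a recursion on block sizes \cite[Theorem 3.9]{Guella}. We regard these two statements together as the main theorem of that paper, and we prove both. The explicit families and the characteristic functions studied there are not treated here.

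The substantial implication passes from the interaction to the lower set. Its proof in \cite{Guella} has three steps. A measure whose partition products are linearly independent is constructed, by an inversion of the zeta matrix. Coefficients are then compared, to show that the M\"obius function is invariant. Finally, since this function may vanish on elements of $T$, the lower set is recovered from the maximal elements of its support below the top.

We replace these steps by one evaluation. To a partition $\sigma$ we associate the uniform distribution $Q^{(\sigma)}$ on the sign vectors whose product over each block of $\sigma$ is $1$. The integral of $x_{1}\cdots x_{n}$ against $T[Q^{(\sigma)}]$ is $0$ if $\sigma$ is an element of $T$ other than the top, and $1$ otherwise. Thus $T$ can be read directly from its interaction. We use one test measure for each partition, where \cite{Guella} uses one for all, and in return two points in each coordinate space suffice. On two-point spaces, linearly independent partition products do not exist once $n\geq4$. For the description by integer partitions we keep the orbit argument of \cite{Guella}, but the induction on level sets is no longer needed.

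The ingredients have earlier sources. For one block of size three, $Q^{(\sigma)}$ is Bernstein's classical example of pairwise independence without joint independence, and such XOR distributions serve as test cases in \cite{Liu}. In \cite{Guella}, a one-block parity construction occurs in Theorem 3.10, and products of signs are combined with the M\"obius relation in Lemma 3.7, in both cases for other purposes. The integral above is an $L$-cumulant in the sense of Zwiernik \cite{Zwiernik}. In a related direction, Ponce Carri\'on and Sullivant \cite[Proposition 3.24]{Ponce} show that binary distributions distinguish marginal independence models. Our contribution is the use of blockwise parity as a membership test for $T$.

Section \ref{posets} fixes the notation and derives two identities from the definitions. Section \ref{parity} proves the main theorem. Section \ref{vanishing}, on which that proof does not depend, revisits two further results of \cite{Guella} and discusses the size of the coordinate spaces.

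\section{Lower sets and interactions}\label{posets}

We assume $n\geq2$, as for $n=1$ there is only one partition and one permutation. Let $\Pi_{n}$ be the lattice of partitions of $[n]:=\{1,\ldots,n\}$, where $\sigma\leq\pi$ means that every block of $\pi$ is a union of blocks of $\sigma$. Its least and greatest elements are $\zero$ and $\one$.

Let $\XX:=X_{1}\times\ldots\times X_{n}$ be a product of nonempty sets. As in \cite[Section 3]{Guella}, measures are finite and discrete. For a probability $P$ on $\XX$, we write $P_{F}$ for its marginal on the coordinates in $F\subseteq[n]$, and $P_{\pi}:=\bigtimes_{F\in\pi}P_{F}$ for $\pi\in\Pi_{n}$.

\begin{definition}[\cite{Guella}]
In a finite poset with least element $\hat{\mathbf0}$ and greatest element $\hat{\mathbf1}$, a \emph{lower set} is a subset $T$ that contains both and for which $T^{\circ}:=T\setminus\{\hat{\mathbf1}\}$ is closed downwards. The \emph{interaction} of a lower set $T\subseteq\Pi_{n}$ is
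\[
T[P]:=\sum_{\pi\in T}\mu_{T}(\pi)P_{\pi},
\]
where $\mu_{T}(\pi)$ is the M\"obius function of the poset $T$ at $(\pi,\one)$.
\end{definition}

\textbf{The M\"obius relation:} For every $\sigma\in\Pi_{n}$,
\begin{equation}\label{mobius}
\sum_{\substack{\pi\in T\\ \pi\geq\sigma}}\mu_{T}(\pi)=
\begin{cases}
0,&\text{if }\sigma\in T^{\circ},\\
1,&\text{otherwise}.
\end{cases}
\end{equation}
For $\sigma\in T$ this is the recursion that defines $\mu_{T}$, see \cite[Chapter 3]{Stanley}. For $\sigma\notin T$, no element of $T^{\circ}$ lies above $\sigma$, so the only term is $\mu_{T}(\one)=1$.

\textbf{Relabeling:} A permutation $\tau$ of $[n]$ acts on partitions by $\tau\pi:=\{\tau(F):F\in\pi\}$. For a measure $\eta$ on $\XX$, let $\eta^{\tau}$ be its image on $\prod_{i}X_{\tau(i)}$ under the bijection $x\mapsto(x_{\tau(1)},\ldots,x_{\tau(n)})$. This map places the coordinates indexed by $\tau(F)$ in the positions $F$, so $(P^{\tau})_{\pi}=(P_{\tau\pi})^{\tau}$. Also, $\tau$ is an order isomorphism from $T$ to the lower set $\tau T$, so $\mu_{T}(\pi)=\mu_{\tau T}(\tau\pi)$. Multiplying these equalities and summing over $\pi\in T$, we get
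\begin{equation}\label{relabel}
T[P^{\tau}]=\big((\tau T)[P]\big)^{\tau}.
\end{equation}

\section{Parity measures and symmetric partition lattices}\label{parity}

Suppose that $|X_{i}|\geq2$ for all $i$. Choose two points in each $X_{i}$ and call them $-1$ and $1$, so that $\{-1,1\}^{n}\subseteq\XX$. On this cube put $\chi_{F}(x):=\prod_{i\in F}x_{i}$. The \emph{parity measure} of $\sigma\in\Pi_{n}$ is the nonnegative measure carried by the cube with
\[
Q^{(\sigma)}(\{x\}):=2^{-n}\prod_{B\in\sigma}\big(1+\chi_{B}(x)\big).
\]

\begin{lemma}\label{test}
Suppose that $|X_{i}|\geq2$ for all $i$, and let $\sigma\in\Pi_{n}$. Then $Q^{(\sigma)}$ is a probability, and every lower set $T\subseteq\Pi_{n}$ satisfies
\[
\int x_{1}\cdots x_{n}\,dT[Q^{(\sigma)}]=
\begin{cases}
0,&\text{if }\sigma\in T^{\circ},\\
1,&\text{otherwise}.
\end{cases}
\]
In particular, two lower sets whose interactions agree on all probabilities on $\XX$ are equal.
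\end{lemma}

\begin{proof}
Write $Q=Q^{(\sigma)}$. Expanding the product gives $Q(\{x\})=2^{-n}\sum_{U}\chi_{U}(x)$, where $U$ runs over the unions of blocks of $\sigma$, including $\emptyset$. The average of $\chi_{U}\chi_{F}$ over the cube is $1$ if $U=F$ and $0$ otherwise. Hence $\int\chi_{F}\,dQ$ is $1$ if $F$ is a union of blocks of $\sigma$, and $0$ otherwise. The case $F=\emptyset$ shows that $Q$ is a probability. For $\pi\in\Pi_{n}$ we obtain
\[
\int x_{1}\cdots x_{n}\,dQ_{\pi}=\prod_{F\in\pi}\int\chi_{F}\,dQ=
\begin{cases}
1,&\text{if }\pi\geq\sigma,\\
0,&\text{otherwise}.
\end{cases}
\]
The integral in the statement is therefore the sum in Equation \eqref{mobius}.
\end{proof}

To state the main theorem in full, we recall the notation of \cite{Guella} for block sizes.

\begin{definition}
Let $\Par(n)$ be the set of integer partitions of $n$. Write $\alpha\preceq\beta$ if the parts of $\alpha$ can be divided into groups whose sums are the parts of $\beta$. The \emph{shape} $\shp(\pi)\in\Par(n)$ is the list of block sizes of $\pi\in\Pi_{n}$. We denote by $m(\alpha,\beta)$ the number of partitions of shape $\beta$ that lie above a fixed partition of shape $\alpha$.
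\end{definition}

By matching blocks of equal size, we see that two partitions have the same shape exactly when a permutation carries one to the other. In particular, $m(\alpha,\beta)$ is well defined.

\begin{theorem}\label{main}
For a lower set $T\subseteq\Pi_{n}$, consider the following conditions:
\begin{enumerate}
\item[$(i)$] $T[P^{\tau}]=(T[P])^{\tau}$ for every permutation $\tau$ and every probability $P$ on $\XX$.
\item[$(ii)$] $\tau T=T$ for every permutation $\tau$.
\item[$(iii)$] $T=\shp^{-1}(S)$ for a lower set $S\subseteq\Par(n)$.
\end{enumerate}
If $|X_{i}|\geq2$ for all $i$, then $(i)$ and $(ii)$ are equivalent. Conditions $(ii)$ and $(iii)$ are always equivalent, and every lower set $S\subseteq\Par(n)$ arises in $(iii)$. When they hold, $\mu_{T}(\pi)=H(\shp(\pi))$ for a function $H:S\to\mathbb{R}$ with
\begin{equation}\label{recursion}
H((n))=1,\qquad H(\alpha)=-\sum_{\substack{\beta\in S\\ \beta\succ\alpha}}m(\alpha,\beta)H(\beta),\quad\alpha\in S\setminus\{(n)\}.
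\end{equation}
\end{theorem}

\begin{proof}
Fix $\tau$. By Equation \eqref{relabel}, the equality $T[P^{\tau}]=(T[P])^{\tau}$ holds for all $P$ if and only if $\tau T$ and $T$ have the same interaction. When all $|X_{i}|\geq2$, Lemma \ref{test} shows that this is equivalent to $\tau T=T$. This proves the first equivalence.

The orbits in $\Pi_{n}$ are the fibers of $\shp$, so the invariant subsets of $\Pi_{n}$ are the sets $\shp^{-1}(S)$ with $S\subseteq\Par(n)$. The shapes of the refinements of a partition $\pi$ are exactly the $\alpha\preceq\shp(\pi)$, and $\zero$, $\one$ are the only partitions of shapes $(1,\ldots,1)$, $(n)$. Hence $\shp^{-1}(S)$ is a lower set if and only if $S$ is. This proves the second equivalence and shows that every lower set $S$ arises.

Under $(ii)$ we have $\mu_{T}(\pi)=\mu_{\tau T}(\tau\pi)=\mu_{T}(\tau\pi)$, so $\mu_{T}$ is a function $H$ of the shape. Take $\sigma\in T$ of shape $\alpha$ in Equation \eqref{mobius} and collect the terms of equal shape. The result is Equation \eqref{recursion}.
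\end{proof}

The first paragraph of the proof treats each $\tau$ separately. Thus, if all $|X_{i}|\geq2$, any lower set has the same group of symmetries as its interaction.

\section{Vanishing interactions and products of signed measures}\label{vanishing}

Lemma \ref{test} also lowers the hypothesis of \cite[Corollary 3.6]{Guella} from $n$ points to two. The first assertion below is \cite[Lemma 3.4]{Guella}, which we prove by the usual argument for the vanishing of mixed cumulants.

\begin{corollary}\label{zero}
Let $T\subseteq\Pi_{n}$ be a lower set and $\sigma\in\Pi_{n}$. If $\sigma\in T^{\circ}$, then $T[P_{\sigma}]=0$ for every probability $P$ on $\XX$. The converse holds if $|X_{i}|\geq2$ for all $i$.
\end{corollary}

\begin{proof}
Define signed measures $K_{\rho}$ recursively by $P_{\pi}=\sum_{\rho\leq\pi}K_{\rho}$, $\pi\in\Pi_{n}$. Since $(P_{\sigma})_{\pi}=P_{\sigma\wedge\pi}$, where $\sigma\wedge\pi$ is the coarsest common refinement,
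\[
T[P_{\sigma}]=\sum_{\rho\leq\sigma}K_{\rho}\sum_{\substack{\pi\in T\\ \pi\geq\rho}}\mu_{T}(\pi).
\]
If $\sigma\in T^{\circ}$, then every $\rho\leq\sigma$ is in $T^{\circ}$, and the inner sums vanish by Equation \eqref{mobius}. If $\sigma\notin T^{\circ}$, take $P=Q^{(\sigma)}$. This measure is a product over the blocks of $\sigma$, so $T[P_{\sigma}]=T[P]$, which is nonzero by Lemma \ref{test}.
\end{proof}

\begin{remark}
For $n\geq4$, the implication from $(i)$ to $(ii)$ in Theorem \ref{main} fails as soon as one $X_{i}$ is a single point. Let $T$ consist of $\one$, the partitions with a singleton block, and all $\pi\leq\{\{1,2\},\{3,\ldots,n\}\}$. This lower set is not invariant, since it omits $\{\{1,3\},\{2,4,\ldots,n\}\}$. However, $P$ and every $P^{\tau}$ have a constant coordinate, so each factorizes along a partition with a singleton block. By Corollary \ref{zero}, both sides of the equality in $(i)$ are zero.
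\end{remark}

\begin{remark}
On $\XX=\{-1,1\}^{n}$ with $n\geq4$, the family $(P_{\pi})_{\pi\in\Pi_{n}}$ is never linearly independent, so the first step of the proof in \cite{Guella} is unavailable. Indeed, every $P_{\pi}$ annihilates the $n$ linearly independent functions $x_{i}-\int x_{i}\,dP$, so the family spans a space of dimension at most $2^{n}-n$. But $|\Pi_{4}|=15>12$. For $n\geq5$ we have $|\Pi_{n}|>2^{n}$, because $|\Pi_{5}|=52$ and $|\Pi_{n+1}|\geq2|\Pi_{n}|$.
\end{remark}

We end with the representation of products in \cite[Theorem 3.10]{Guella}. It is stated there for symmetric partition lattices of order $k$, meaning that the largest block occurring in $T^{\circ}$ has $k-1$ elements. The probability below is the one constructed there. Writing it in the form of a one-block parity measure avoids the expansion into even and odd terms.

\begin{theorem}
Let $T\subseteq\Pi_{n}$ be a lower set such that all blocks of all $\pi\in T^{\circ}$ have fewer than $k$ elements. Let $\nu_{i}$ be signed measures on $X_{i}$, $1\leq i\leq n$, at least $k$ of which have total mass zero. Then $T[P]=M(-1)^{n}\bigtimes_{i=1}^{n}\nu_{i}$ for some $M>0$ and some probability $P$ on $\XX$.
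\end{theorem}

\begin{proof}
Equation \eqref{mobius} at $\sigma=\zero$ gives $\sum_{\pi\in T^{\circ}}\mu_{T}(\pi)=-1$. If some $\nu_{i}$ is zero, we may therefore take a Dirac measure for $P$. Otherwise, rescale by positive constants so that each variation $|\nu_{i}|$ is a probability, and put
\[
R:=\bigtimes_{i=1}^{n}|\nu_{i}|,\qquad\nu:=(-1)^{n}\bigtimes_{i=1}^{n}\nu_{i},\qquad P:=R+\nu.
\]
Since $|\nu|=R$ and $\nu(\XX)=0$, the measure $P$ is a probability. A set $F$ with $|F|<k$ omits an index $i$ with $\nu_{i}(X_{i})=0$, so $P_{F}=R_{F}$. Hence $P_{\pi}=R$ for all $\pi\in T^{\circ}$, and $T[P]=P-R=\nu$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Guella}
{\sc J.~C. Guella}, {\em On symmetric partition lattices and probability interactions}, arXiv:2609.16264, 2026.

\bibitem{Lancaster}
{\sc H.~O. Lancaster}, {\em The Chi-Squared Distribution}, John Wiley \& Sons, 1969.

\bibitem{Liu}
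{\sc Z.~Liu, R.~L. Peach, P.~A.~M. Mediano, and M.~Barahona}, {\em Interaction measures, partition lattices and kernel tests for high-order interactions}, in Advances in Neural Information Processing Systems, vol.~36, 2023, pp.~36991--37012.

\bibitem{Ponce}
{\sc F.~Ponce Carri\'on and S.~Sullivant}, {\em Marginal independence and partial set partitions}, arXiv:2402.16292, 2024.

\bibitem{Sejdinovic}
{\sc D.~Sejdinovic, A.~Gretton, and W.~Bergsma}, {\em A kernel test for three-variable interactions}, in Advances in Neural Information Processing Systems, vol.~26, 2013, pp.~1124--1132.

\bibitem{Speed}
{\sc T.~P. Speed}, {\em Cumulants and partition lattices}, Australian Journal of Statistics, 25 (1983), pp.~378--388.

\bibitem{Stanley}
{\sc R.~P. Stanley}, {\em Enumerative Combinatorics, Volume 1}, 2nd ed., Cambridge University Press, 2011.

\bibitem{Streitberg}
{\sc B.~Streitberg}, {\em Lancaster interactions revisited}, The Annals of Statistics, 18 (1990), pp.~1878--1885.

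\bibitem{Zwiernik}
{\sc P.~Zwiernik}, {\em L-cumulants, L-cumulant embeddings and algebraic statistics}, Journal of Algebraic Statistics, 3 (2012), pp.~11--43.

\end{thebibliography}

\end{document}
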